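\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A regularized path-following method that converges quadratically\\
on every feasible $P_0\cap Q_0$ linear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Zhang and Xiao proved that their residual regularization path-following
method has a limit point solving the linear complementarity problem, provided
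that the matrix is positive semi-definite, the problem is strictly feasible and
the iterates stay in a neighborhood of the central path. We modify the path and
the corrector, and prove that the whole sequence converges to a solution, from
any positive starting point, for every feasible problem with a $P_0\cap Q_0$
matrix. This is the largest class on which the interior Newton matrix is always
nonsingular and feasibility implies solvability. The same conclusion holds for
solvable column sufficient problems, and for $P_0$ problems with a nonempty
bounded solution set. The complementarity gap converges Q-quadratically, with no
assumption of strict complementarity, nonsingularity at the solution or finite
handicap. For a fixed problem, accuracy $\epsilon$ costs
$O(\log\log(1/\epsilon))$ matrix inversions and $O(\log(1/\epsilon))$
matrix-vector products. For almost every starting point, the corrector eventually
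consists of one Newton step. An example shows that the original neighborhood
cannot be kept on these classes.
\end{abstract}

\noindent\textbf{Keywords} Complementarity $\cdot$ path-following method $\cdot$
regularization $\cdot$ trust-region time stepping $\cdot$ $P_0$-matrix $\cdot$
$Q_0$-matrix

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 90C51 $\cdot$ 65K05

\section{Introduction}

Given $M\in\R^{n\times n}$ and $q\in\R^n$, we study the linear complementarity
problem LCP$(M,q)$:
\begin{equation}\label{LCP}
 y=Mx+q,\qquad x\circ y=0,\qquad (x,y)\ge0,
\end{equation}
where $\circ$ is the componentwise product. The problem is \emph{feasible} if
$y=Mx+q$ for some $(x,y)\ge0$, and \emph{strictly feasible} if this pair can be
chosen positive. A matrix belongs to $P_0$ (to $P$) if its principal minors are
nonnegative (positive). It belongs to $Q_0$ if \eqref{LCP} is solvable for every
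$q$ for which it is feasible. It is \emph{column sufficient} if $v\circ Mv\le0$
implies $v\circ Mv=0$, \emph{row sufficient} if its transpose is column
sufficient, and \emph{sufficient} if it is both. We have the strict inclusions
\[
 \text{positive semi-definite}\ \subset\ \text{sufficient}\ \subset\
 \text{row sufficient}\ \subset\ P_0\cap Q_0,
\]
and column sufficient matrices belong to $P_0$ \cite{CPS}.

Our starting point is the method of Luo, Zhang and Xiao \cite{LZX}. It follows a
Newton flow and doubles or halves the time step by a trust-region rule. Unlike
the analyses in \cite{Wright,Zhang}, theirs does not require the residual to
decrease at least as fast as the gap $x^Ty$. Their main result
\cite[Theorem 3.2]{LZX} gives a limit point that solves \eqref{LCP} under three
hypotheses: $M$ is positive semi-definite, the problem is strictly feasible, and
for some $\gamma>0$ the inequalities
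\begin{equation}\label{NBHD}
 x_iy_i\ge\gamma\,\frac{x^Ty+\|y-Mx-q\|_2}{2n},\qquad i=1,\dots,n,
\end{equation}
hold along every step.

Stronger theorems are available for other path-following methods. For sufficient
matrices, which are the matrices of finite handicap \cite{Valiaho}, infeasible
interior-point methods need only solvability \cite{PS}, and high-order methods
converge superlinearly without strict complementarity \cite{SW,SWM}. The recent
complexity results of E.-Nagy and V\'egh \cite{EV} and of Ma, V\'egh and Vladu
\cite{MVV} also concern this class. For $P_0$-matrices, Kojima et al.\
\cite{KMNY} assume a strictly feasible point and bounded level sets of the gap.
They reach column sufficient matrices through a larger artificial problem that
contains a large constant. Methods that replace $M$ by $M+\lambda I$ are studied
in \cite{Venk,FK,SG}. The usual hypothesis for boundedness in regularization and
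smoothing methods for $P_0$ problems is a nonempty bounded solution set
\cite{FK,HQS}. Zhao and Li \cite{ZL} use a weaker condition, which follows from
solvability when $M$ is sufficient. The fast local rates for $P_0$-matrices in
\cite{HQS,ZL} require nonsingularity or nondegeneracy at the limit. The class
$P_0\cap Q_0$ was characterized by Aganagi\'c and Cottle \cite{AC87} and can be
processed by Lemke's pivoting method. We know of no earlier convergence theorem
for an interior path-following method that covers this class.

We prove such a theorem (Theorem \ref{THMMAIN}). From every positive starting
point, the whole sequence of iterates converges to a solution whenever
$M\in P_0\cap Q_0$ and the problem is feasible. Nothing is assumed about the
iterates. The same algorithm solves every solvable column sufficient problem and
every $P_0$ problem with a nonempty bounded solution set. Moreover, its gap
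converges Q-quadratically for every $P_0$-matrix (Theorem \ref{THMRATE}). To our
knowledge, a rate of this kind without a regularity assumption is new even for
$P_0$ problems with a bounded solution set. The rate is asymptotic, and we claim
no polynomial complexity bound.

We retain the doubling and halving of the time step from \cite{LZX}, and make
three changes. First, the products $x_iy_i$ decay twice as fast, in the exponent,
as the residual and the regularization of $M$. Second, we predict the next point
by extrapolating the logarithms of the variables. Third, we truncate the
corrector componentwise. The truncation gives the corrector a region of
convergence whose relative size does not depend on $M$.

Section 2 constructs the path and the algorithm, and Section 3 proves the
convergence theorems. Section 4 shows that the class $P_0\cap Q_0$ and the decay
exponent are best possible. Section 5 concludes. Throughout, $\|\cdot\|$ is the
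maximum norm or its induced matrix norm, $\varrho(\cdot)$ is the spectral radius,
$e$ is a vector of ones, $X=\diag(x)$ and $Y=\diag(y)$. Inequalities, quotients,
$|\cdot|$, $\min$, $\max$, $\log$ and $\exp$ act componentwise. The complement of
an index set $\alpha$ is $\bar\alpha$.

\section{Regularized path-following methods}

From now until the end of Section 3, we assume $M\in P_0$. We use four known facts.
\begin{itemize}
\item[(F1)] If $A\in P_0$, then $A+\lambda I\in P$ for $\lambda>0$, and every
$v\ne0$ has an index $i$ with $v_i\ne0$ and $v_i(Av)_i\ge0$
\cite[Theorem 3.4.2]{CPS}.
\item[(F2)] If $A\in P$, then $(x,y)\mapsto(x\circ y,\,y-Ax)$ is a homeomorphism
from $\R^{2n}_+$ onto $\R^n_+\times\R^n$ \cite{KMN}.
\item[(F3)] A semialgebraic function $f$ on $(0,1)$ either vanishes for all small
$s$ or satisfies $f(s)=cs^a(1+O(s^b))$ as $s\downarrow0$, with $c\ne0$ and $b>0$.
Sets defined by first-order formulas in polynomial inequalities are
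semialgebraic. A semialgebraic set with empty interior lies in the zero set of a
nonzero polynomial \cite{BPR,BCR}.
\item[(F4)] If LCP$(M,q)$ is solvable and $q'$ is close enough to $q$, then every
solution of LCP$(M,q')$ is within $O(\|q'-q\|)$ of the solution set of LCP$(M,q)$
\cite{Robinson}.
\end{itemize}
If $A\in P_0$ and $(x,y)>0$, then $Y^{-1}AX\in P_0$. Expansion in principal minors
gives
\begin{equation}\label{DET}
 \det(I+Y^{-1}AX)\ge1 .
\end{equation}
In particular, the Newton matrix
$\left[\begin{smallmatrix}-A&I\\ Y&X\end{smallmatrix}\right]$ is nonsingular.

\subsection{The continuous path}

Fix any $z^0=(x^0,y^0)>0$ and $\lambda_0>0$. Put $w=x^0\circ y^0$ and
$r^0=y^0-Mx^0-q$. For a time $t\ge0$, we write
\[
 s=\exp(-t),\qquad \lambda(t)=\lambda_0\,s(1-s),\qquad M(t)=M+\lambda(t)I .
\]
The path $z(t)=(x(t),y(t))$ is the positive solution of
\begin{equation}\label{PATH}
 y=M(t)x+q+s\,r^0,\qquad x\circ y=s^2w .
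\end{equation}
Thus the regularized residual $y-M(t)x-q$ decays like $\exp(-t)$, as in a Newton
flow, while $x\circ y$ decays like $\exp(-2t)$. This is a regularized central
path of the type considered by Zhao and Li \cite{ZL}.

\begin{property}\label{PROPATH}
System \eqref{PATH} has a unique positive solution $z(t)$ for each $t\ge0$. It is
continuous in $t$, and $z(0)=z^0$. There are $a,c\in\R^{2n}$ and $b>0$ such that
\begin{equation}\label{ASYM}
 \ell(t):=\log z(t)=c-ta+O(\exp(-bt))\qquad(t\to\infty).
\end{equation}
As $t\to\infty$, either $z(t)$ converges to a solution of \eqref{LCP} or
$\|x(t)\|\to\infty$.
\end{property}

\begin{proof}
For $t>0$, existence follows from (F1) and (F2). For $t=0$, the point $z^0$ is a
solution. Two positive solutions at the same time have equal products $x_iy_i$.
Hence the difference $v$ of their $x$-parts satisfies $v_i(M(t)v)_i<0$ whenever
$v_i\ne0$, and (F1) gives $v=0$. Continuity follows from uniqueness, \eqref{DET}
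and the implicit function theorem.

Each component of $z$ is a positive semialgebraic function of $s$, so (F3) gives
\eqref{ASYM}. If $a\ge0$, then $z(t)$ converges, and \eqref{PATH} shows that the
limit solves \eqref{LCP}. Otherwise $\|z(t)\|\to\infty$, and the first equation
of \eqref{PATH} forces $\|x(t)\|\to\infty$.
\end{proof}

\begin{remark}
Sznajder and Gowda \cite{SG} obtained convergence of an entire Tikhonov
trajectory from its algebraic structure. Expansions like \eqref{ASYM} also
underlie the end games of polynomial continuation \cite{HV}, which motivate our
predictor.
\end{remark}

\subsection{The truncated Newton corrector}

Let $\hat z=(\hat x,\hat y)>0$ be a prediction of $z(t)$. The Newton step for
\eqref{PATH} at $\hat z$ solves
\begin{equation}\label{NEWTON}
 -M(t)\Delta x+\Delta y=M(t)\hat x+q+sr^0-\hat y,\qquad
 \hat Y\Delta x+\hat X\Delta y=s^2w-\hat x\circ\hat y .
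\end{equation}
We set
\begin{equation}\label{DEFT}
 p=(p_x,p_y)=(\Delta x/\hat x,\ \Delta y/\hat y),\qquad
 N=\hat Y^{-1}M(t)\hat X,\qquad T=(I+N)^{-1}.
\end{equation}
For $\zeta=(u,v)\in\R^{2n}$, consider the point $\hat z\circ(e+\zeta)$. By
\eqref{NEWTON}, it satisfies the first equation of \eqref{PATH} if and only if
$v-p_y=N(u-p_x)$. It satisfies the second if and only if
$(u-p_x)+(v-p_y)=-u\circ v$. Since $NT=I-T$, both hold if and only if
$\zeta=\Phi(\zeta)$, where
\begin{equation}\label{PHI}
 \Phi(\zeta)=p-\bigl(T(u\circ v),\ (I-T)(u\circ v)\bigr).
\end{equation}
Also, $\hat z\circ(e+\Phi(\zeta))$ satisfies the first equation for every $\zeta$.

If $M$ is not sufficient, the entries of $T$ may be arbitrarily large. We
therefore confine the fixed-point iteration to a trust region. Let
\[
 \delta=\delta(t)=\frac{1}{6n^2(1+t)},\qquad \eta=\frac1{240},
\]
and let $\Pi$ truncate every component to $[-\delta,\delta]$. The \emph{corrector
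steps} are
\begin{equation}\label{CORR}
 \zeta^0=0,\qquad \zeta^j=\Pi\,\Phi(\zeta^{j-1}),\quad j=1,2,\dots
\end{equation}
Write $[\zeta]=|u|+|v|\in\R^n$ and $B=\delta\,(|T|+|I-T|)$. We stop at the first
$j\ge1$ with
\begin{equation}\label{STOP}
 \bigl\|B(I-B)^{-1}[\zeta^j-\zeta^{j-1}]\bigr\|\le\eta\delta ,
\end{equation}
and return
\begin{equation}\label{OUT}
 z^+=\hat z\circ(e+\zeta^j),\qquad \rho=\|\zeta^j\|/\delta .
\end{equation}
Lemma \ref{LEMCORR} shows that this procedure is well defined. It requires the two
inverses $T$ and $(I-B)^{-1}$, and a fixed number of matrix-vector products for
each corrector step.

\subsection{The predictor and the time-stepping control}

By \eqref{ASYM}, $\log z(t)$ is asymptotically affine in $t$. We therefore
extrapolate $\log z$ linearly through the last two accepted points. A trial is
accepted when its correction uses at most half of the trust region, that is, when
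$\rho\le1/2$. Acceptance doubles the time step and rejection halves it. Algorithm
\ref{ALG} states the method without a stopping tolerance, since we analyze the
infinite sequence.

\begin{algorithm}[ht]
\caption{Regularized path following with a truncated corrector}\label{ALG}
\begin{algorithmic}[1]
\REQUIRE $M\in P_0$, $q\in\R^n$, and arbitrary $z^0>0$, $\lambda_0>0$, $\Delta t>0$.
\STATE Set $t_0=0$ and $g^0=0\in\R^{2n}$.
\FOR{$k=0,1,2,\dots$}
 \STATE\label{TRIAL} (Trial.) Set $t=t_k+\Delta t$ and
 $\hat z=z^k\circ\exp(\Delta t\,g^k)$. Compute $z^+$ and $\rho$ by
 \eqref{NEWTON}--\eqref{OUT}.
 \STATE If $\rho>1/2$, replace $\Delta t$ by $\Delta t/2$ and repeat the trial.
 \STATE Set $t_{k+1}=t$, $z^{k+1}=z^+$ and
 $g^{k+1}=(\log z^{k+1}-\log z^k)/\Delta t$.
 \STATE Replace $\Delta t$ by $2\Delta t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

Lemmas \ref{LEMSIGN}--\ref{LEMRAY} bound the path, and Lemmas
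\ref{LEMSPEC}--\ref{LEMGEN} control the corrector. The two theorems follow them.

The first lemma is where the $Q_0$ property enters. Its last step, a comparison
with a large multiple of a homogeneous solution, is the device of Aganagi\'c and
Cottle \cite{AC79,AC87}. We combine it with a minimal choice of the index set.

\begin{lemma}\label{LEMSIGN}
Let $M\in P_0\cap Q_0$, and let $d\ne0$ satisfy $\min(d,Md)=0$. If
\begin{equation}\label{ADM}
 \supp d\subseteq\alpha\subseteq\{i:(Md)_i=0\},
\end{equation}
then there is no $u\in\R^n$ with $u_{\bar\alpha}\ge0$ and $(Mu)_\alpha>0$.
\end{lemma}

\begin{proof}
Suppose the contrary. Among the sets satisfying \eqref{ADM} for which such a $u$
exists, take $\alpha$ minimal. The vector $\bar x=\max(-u,0)$ vanishes on
$\bar\alpha$. Define $f$ by
\[
 f_i=-(Mu)_i<0\quad(i\in\alpha),\qquad f_i=1+|(Mu)_i|>0\quad(i\in\bar\alpha),
\]
and put $q'=f-M\bar x$. Then $\bar x+u\ge0$ and $M(\bar x+u)+q'=Mu+f\ge0$. Since
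$M\in Q_0$, LCP$(M,q')$ has a solution $(x,y)$. The vector $u'=x-\bar x$ satisfies
\[
 Mu'=y-f,\qquad u'_{\bar\alpha}=x_{\bar\alpha}\ge0,\qquad (Mu')_\alpha>0 .
\]
If $u'_i\ge0$ for some $i\in\alpha\setminus\supp d$, then $\alpha\setminus\{i\}$
and $u'$ contradict minimality. Hence $u'_i<0$ for all such $i$.

It follows that $v=\tau d-u'$ satisfies $v_\alpha>0$ for large $\tau>0$, while
$(Mv)_\alpha=-(Mu')_\alpha<0$. If $i\in\bar\alpha$ and $v_i\neq0$, then
$v_i=-x_i<0$. In that case $y_i=0$ and $(Mv)_i=\tau(Md)_i+f_i>0$. Thus $v\ne0$,
and $v_i(Mv)_i<0$ whenever $v_i\ne0$. This contradicts (F1).
\end{proof}

\begin{lemma}\label{LEMEST}
If $M\in P_0\cap Q_0$, there is a constant $C_M>0$ such that
\begin{equation}\label{EST}
 \|v\|\le C_M\|\min(v,Mv)\|\qquad\text{whenever }\ \min(v,Mv)<0 .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise, by homogeneity, there are vectors $v^l$ with $\|v^l\|=1$ and
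$0>\min(v^l,Mv^l)\to0$. Passing to a subsequence, we may assume that $v^l\to d$
and that $\alpha=\{i:(Mv^l)_i<v^l_i\}$ does not depend on $l$. Then $d\ne0$ and
$\min(d,Md)=0$. For $i\in\alpha$ we have $(Mv^l)_i<0$ and $(Md)_i=0$. For
$i\in\bar\alpha$ we have $v^l_i<0$ and $d_i=0$. Hence \eqref{ADM} holds, and
$u=-v^l$ contradicts Lemma \ref{LEMSIGN}.
\end{proof}

The factor $s^2$ in \eqref{PATH} is what allows us to apply \eqref{EST} along the
path.

\begin{lemma}\label{LEMBND}
Let $M\in P_0\cap Q_0$, let $\bar z=(\bar x,\bar y)\ge0$ satisfy
$\bar y=M\bar x+q$, and put $R=\max\{\|\bar z\|,\|z^0\|\}$. Then
$\|x(t)\|\le2(1+C_M)R$ for all $t>0$ with $C_M\lambda(t)\le1/2$.
\end{lemma}

\begin{proof}
Write $(x,y)=z(t)$ and $v=x-(1-s)\bar x-sx^0$. From \eqref{PATH} and
$Mx^0=y^0-q-r^0$, we get
\[
 Mv=y-\lambda(t)x-(1-s)\bar y-sy^0 .
\]
If $v_i\ge0$ and $(Mv)_i\ge0$ for some $i$, then $x_i\ge sx_i^0$ and
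$y_i\ge sy_i^0+\lambda(t)x_i>sy^0_i$. This contradicts
$x_iy_i=s^2x_i^0y_i^0$. Therefore $\min(v,Mv)<0$. Moreover, $v\ge-Re$ and
$Mv\ge-(R+\lambda(t)\|x\|)e$. By \eqref{EST},
\[
 \|x\|\le R+\|v\|\le R+C_M\bigl(R+\lambda(t)\|x\|\bigr)\le(1+C_M)R+\tfrac12\|x\| .
 \qedhere
\]
\end{proof}

Without the $Q_0$ property, the path of a solvable problem can diverge only if
the solution set contains a ray of a special kind.

\begin{lemma}\label{LEMRAY}
Suppose that \eqref{LCP} has a solution $(x^*,y^*)$ and that
$\|x(t)\|\to\infty$. Then there are an index set $\alpha$, a vector $d\ne0$ with
$d_{\bar\alpha}=0$, and a pair $(\bar x,\bar y)$ such that
$(\bar x+\tau d,\ \bar y+\tau Md)$ solves \eqref{LCP} for all $\tau\ge0$, and
\begin{equation}\label{JORDAN}
 d_\alpha\in\ker M_{\alpha\alpha}\cap\range M_{\alpha\alpha}.
\end{equation}
In particular, the solution set is unbounded and $M$ is not column sufficient.
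\end{lemma}

\begin{proof}
For $\lambda>0$ and $c\in\R^n$, let $\xi(\lambda,c)$ be the $x$-part of the
solution of LCP$(M+\lambda I,\,q+\lambda c)$. By (F2), it is unique and continuous
in $c$. Clearly $\xi(\lambda,-x^*)=x^*$.

Let $m(t)=\min(x(t),y(t))$, so that $\|m(t)\|\le s\|w\|^{1/2}$. Subtracting $m(t)$
from both $x(t)$ and $y(t)$ gives a nonnegative complementary pair. Hence
\[
 x(t)-m(t)=\xi(\lambda(t),c(t)),\qquad
 c(t)=\frac{sr^0+(M(t)-I)m(t)}{\lambda(t)} .
\]
Here $c(t)$ is bounded as $t\to\infty$, because $s/\lambda(t)\to1/\lambda_0$. The
number $R(t)=\min\{\|x(t)-m(t)\|,\lambda(t)^{-1/2}\}$ tends to infinity. For large
$t$, the intermediate value theorem gives a point $c$ on the segment from $-x^*$
to $c(t)$ with $\|\xi(\lambda(t),c)\|=R(t)$. We thus obtain $\lambda_l\to0$,
bounded $c^l$, and $\xi^l=\xi(\lambda_l,c^l)$ with
\[
 \|\xi^l\|\to\infty,\qquad \lambda_l(\xi^l+c^l)\to0 .
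\]
Passing to a subsequence, we may assume that $\alpha=\supp\xi^l$ is constant and
that $\xi^l/\|\xi^l\|\to d$. The vectors
$\psi^l=M\xi^l+q+\lambda_l(\xi^l+c^l)$ are nonnegative and vanish on $\alpha$.
Dividing by $\|\xi^l\|$, we find
\[
 d\ge0,\qquad d_{\bar\alpha}=0,\qquad Md\ge0,\qquad (Md)_\alpha=0 .
\]

The cone $\{\psi-M\xi:\ \xi,\psi\ge0,\ \xi_{\bar\alpha}=0,\ \psi_\alpha=0\}$ is
finitely generated, hence closed. It contains $q+\lambda_l(\xi^l+c^l)$, and so it
contains $q$. This gives a solution $(\bar x,\bar y)$ with
$\bar x_{\bar\alpha}=0$ and $\bar y_\alpha=0$, and the stated ray consists of
solutions. From $\psi^l_\alpha=\bar y_\alpha=0$ we get
\[
 \lambda_l(\xi^l+c^l)_\alpha=M_{\alpha\alpha}(\bar x-\xi^l)_\alpha .
\]
Thus $(\xi^l+c^l)_\alpha/\|\xi^l\|$ lies in $\range M_{\alpha\alpha}$, and so does
its limit $d_\alpha$. This proves \eqref{JORDAN}.

Finally, choose $u$ with $u_{\bar\alpha}=0$ and
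$M_{\alpha\alpha}u_\alpha=d_\alpha$, and put $v=\tau d-u$. Then
$v\circ Mv=-(\tau d-u)\circ d$. For large $\tau$, this vector is nonpositive and
nonzero, so $M$ is not column sufficient.
\end{proof}

We turn to the corrector. Although $\|T\|$ has no uniform bound, $\varrho(|T|)$
has one. This follows from Rump's theory of the sign-real spectral radius
\cite{Rump}, which even gives a bound of order $n$. Ma, V\'egh and Vladu
\cite{MVV} brought that theory to interior-point methods, and used it to analyze
Newton steps in a weighted norm. The weaker bound below is enough for us and has
a short proof. Combined with truncation, it yields convergence on an unweighted
cube.

\begin{lemma}\label{LEMSPEC}
For every $\hat z>0$ and $t\ge0$, the matrix $T$ in \eqref{DEFT} satisfies
$\varrho(|T|)\le n^2$.
\end{lemma}

\begin{proof}
Let $h\ne0$ and $u=Th$, so that $h=u+Nu$. By (F1), there is an $i$ with $u_i\ne0$
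and $u_i(Nu)_i\ge0$. For this index,
\begin{equation}\label{SIGNT}
 0<|(Th)_i|\le|h_i| .
\end{equation}
Suppose that $\varrho=\varrho(|T|)>0$, and choose $\pi\ge0$, $\pi\ne0$, with
$|T|\pi=\varrho\pi$. Let $h=\pi\circ\omega$, where the $\omega_j$ are independent
and uniform on $[-1,1]$. If $\pi_i>0$, there is a $j$ with
$|T_{ij}|\pi_j\ge\varrho\pi_i/n$. Conditionally on the other components of
$\omega$, the number $(Th)_i$ is uniform on an interval of length at least
$2\varrho\pi_i/n$. Hence the event $|(Th)_i|\le\pi_i$ has probability at most
$n/\varrho$. By \eqref{SIGNT}, almost surely this event occurs for some $i$ with
$\pi_i>0$. The union bound gives $1\le n^2/\varrho$.
\end{proof}

\begin{lemma}\label{LEMCORR}
Let $\hat z>0$, $t\ge0$ and $\delta=\delta(t)$.
\begin{itemize}
\item[(i)] The matrix $I-B$ is nonsingular. The corrector stops after at most
$C_n(1+\log(1+\|N\|))$ steps, where $C_n$ depends only on $n$. It stops after one
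step if $\delta(1+2\|T\|)\le\eta/3$.
\item[(ii)] If $\rho\le1/2$, then the last step is not truncated, $z^+$ is positive
and satisfies the first equation of \eqref{PATH}, and
$\|\log z^+-\ell(t)\|\le\delta/200$.
\item[(iii)] If $\|\log\hat z-\ell(t)\|\le\delta/4$, then $\rho\le1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $0\le B\le\delta(I+2|T|)$, Lemma \ref{LEMSPEC} gives
$\varrho(B)\le\delta(1+2n^2)\le1/2$. Hence $B(I-B)^{-1}=\sum_{l\ge1}B^l$. For
$\zeta=(u,v)$ and $\zeta'=(u',v')$ in the cube $[-\delta,\delta]^{2n}$, we have
$|u\circ v-u'\circ v'|\le\delta[\zeta-\zeta']$. Truncation does not increase the
distance in any component. Therefore
\[
 [\Pi\Phi(\zeta)-\Pi\Phi(\zeta')]\le B\,[\zeta-\zeta'] .
\]
As in the componentwise contraction principle \cite[Section 13.1]{OR}, we iterate
this inequality and sum the successive differences. It follows that $\zeta^j$
converges to the unique fixed point $\bar\zeta$ of $\Pi\Phi$, and that
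\begin{equation}\label{APOST}
 [\zeta^j-\bar\zeta]\le B(I-B)^{-1}[\zeta^j-\zeta^{j-1}]
 \le2\delta\sum_{l\ge j}B^le
 \le2\delta\,(2/3)^j\bigl(I-\tfrac32B\bigr)^{-1}e .
\end{equation}

(i) The eigenvalues of $I-\frac32B$ have modulus at least $1/4$, so its
determinant has modulus at least $4^{-n}$. By Cramer's rule, the norm of its
inverse is at most $C(1+\|B\|)^{n-1}$, with $C$ depending only on $n$. Likewise,
\eqref{DET} gives $\|T\|\le C(1+\|N\|)^{n-1}$. Since
$\|B\|\le\delta(1+2\|T\|)$, the step count follows from \eqref{APOST}. If
$\|B\|\le\eta/3$, then $\|\sum_{l\ge1}B^l\|\le\eta/2$, and \eqref{STOP} holds for
$j=1$.

(ii) At termination, \eqref{APOST} gives $\|\zeta^j-\bar\zeta\|\le\eta\delta$. If
$\rho\le1/2$, both points are interior to the cube. Hence
$\zeta^j=\Phi(\zeta^{j-1})$ and $\bar\zeta=\Phi(\bar\zeta)$. The first identity
gives the linear equation for $z^+$. Since $\delta\le1/6$, both $z^+$ and
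$\hat z\circ(e+\bar\zeta)$ are positive, and the second identity gives
$\hat z\circ(e+\bar\zeta)=z(t)$. Consequently,
\[
 \|\log z^+-\ell(t)\|=\|\log(e+\zeta^j)-\log(e+\bar\zeta)\|
 \le\frac{\eta\delta}{1-\delta}\le\frac{\delta}{200}.
\]

(iii) The vector $\zeta^*=z(t)/\hat z-e$ is a fixed point of $\Phi$, and
$\|\zeta^*\|\le\exp(\delta/4)-1\le\delta/3$. Thus $\bar\zeta=\zeta^*$ and
$\rho\le1/3+\eta<1/2$.
\end{proof}

The next lemma will show that one corrector step is usually enough. Let $T_*(t)$
denote the matrix $T$ of \eqref{DEFT} at $\hat z=z(t)$.

\begin{lemma}\label{LEMGEN}
Fix $M\in P_0$, $q$ and $\lambda_0$. Let $\mathcal E$ be the set of $z^0>0$ for
which $T_*(t)$ is unbounded as $t\to\infty$. Then $\mathcal E$ lies in the zero
set of a nonzero polynomial. If $M$ is sufficient, then $\mathcal E$ is empty.
\end{lemma}

\begin{proof}
Regard $\theta=(w,r^0)$ in \eqref{PATH} as a free parameter in
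$\Theta=\{w>0\}\times\R^n$. For $0<s<1$, the solution is a smooth semialgebraic
function of $(s,\theta)$. Differentiation of \eqref{PATH} gives
\begin{equation}\label{DERIV}
 (T_*)_{ij}(s,\theta)=\frac{\partial\log x_i(s,\theta)}{\partial\log w_j}.
\end{equation}
The set $\mathcal B$ of those $\theta$ for which $T_*$ is unbounded as
$s\downarrow0$ is semialgebraic. By (F3), it is covered by the countably many
relatively closed sets
\[
 \mathcal B_{ijm}=\bigl\{\theta\in\Theta:\ |(T_*)_{ij}(s,\theta)|\ge s^{-1/m}
 \text{ for all }0<s<1/m\bigr\},\qquad m=2,3,\dots
\]
Suppose that $\mathcal B$ has an interior point. By Baire's theorem, some
$\mathcal B_{ijm}$ contains a ball. It then contains a nontrivial segment
$[\theta',\theta'']$ on which only $w_j$ varies. For fixed $s<1/m$, the derivative
\eqref{DERIV} has constant sign on this segment. Hence
\[
 |\log x_i(s,\theta'')-\log x_i(s,\theta')|\ge s^{-1/m}\,|\log(w_j''/w_j')| .
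\]
This is impossible, since the left side is $O(\log(1/s))$ by (F3). So
$\mathcal B$ has empty interior. The polynomial map
$z^0\mapsto(x^0\circ y^0,\,y^0-Mx^0-q)$ is open on $\{z^0>0\}$ by \eqref{DET}.
The preimage $\mathcal E$ of $\mathcal B$ is therefore semialgebraic with empty
interior, and (F3) proves the first assertion.

The second assertion is the standard estimate of \cite{KMNY}. If $M$ is
sufficient, then by \cite{Valiaho} there is a $\kappa\ge0$ such that
\begin{equation}\label{KAPPA}
 \sum_i c_i+4\kappa\sum_i\max(c_i,0)\ge0
\end{equation}
for all vectors $c=\xi\circ M\xi$. Given $h$, put $u=T_*(t)h$, $v=h-u$ and
$\xi=x(t)\circ u$. Then $s^2w\circ u\circ v=\xi\circ M(t)\xi\ge\xi\circ M\xi$, so
\eqref{KAPPA} also holds for $c=w\circ u\circ v$. Since $u_iv_i\le h_i^2/4$, we
obtain
\[
 \sum_iw_i(u_i^2+v_i^2)=\sum_iw_ih_i^2-2\sum_iw_iu_iv_i
 \le(1+2\kappa)\sum_iw_ih_i^2 .
\]
This bounds $T_*(t)$ independently of $t$.
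\end{proof}

We can now describe the behavior of Algorithm \ref{ALG} for an arbitrary
$P_0$-matrix. Write $z^k=(x^k,y^k)$ and $s_k=\exp(-t_k)$. The constants below may
depend on all inputs of the algorithm.

\begin{theorem}\label{THMRATE}
For every $M\in P_0$, $q\in\R^n$ and $z^0>0$, Algorithm \ref{ALG} is well defined
and has the following properties.
\begin{itemize}
\item[(i)] Only finitely many trials are rejected, and $s_k\to0$. There is a $c>0$
such that $s_{k+1}=c\,s_k^2$ for all large $k$. The gap $(x^k)^Ty^k$ converges to
zero Q-quadratically.
\item[(ii)] If $\|x(t)\|\to\infty$, then $\|x^k\|\to\infty$. Otherwise the whole
sequence $\{z^k\}$ converges to a solution of \eqref{LCP}. In that case,
$\|y^k-Mx^k-q\|$ and the distance from $z^k$ to the solution set are $O(s_k)$.
\item[(iii)] As $\epsilon\downarrow0$, reaching $s_k\le\epsilon$ takes
$\log_2\log(1/\epsilon)+O(1)$ trials and $O(\log(1/\epsilon))$ corrector steps in
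total.
\item[(iv)] If $z^0\notin\mathcal E$, then for all large $k$ the corrector is a
single untruncated Newton step. This holds for almost every $z^0>0$, and for every
$z^0>0$ when $M$ is sufficient.
\end{itemize}
\end{theorem}

\begin{proof}
Put $E_k=\|\log z^k-\ell(t_k)\|$. Then $E_0=0$, and Lemma \ref{LEMCORR}(ii) gives
\begin{equation}\label{INV}
 E_k\le\delta(t_k)/200
\end{equation}
at every accepted point. Within iteration $k$, the prediction error
$\|\log\hat z-\ell(t_k+\Delta t)\|$ tends to $E_k$ as $\Delta t\to0$. By Lemma
\ref{LEMCORR}(iii), a trial is accepted after finitely many halvings. Thus the
algorithm is well defined.

(i) Let $h_k=t_k-t_{k-1}$ and $k\ge2$. The first trial of iteration $k$ uses
\[
 t_k^+=t_k+2h_k=3t_k-2t_{k-1},\qquad \log\hat z=3\log z^k-2\log z^{k-1}.
\]
Since $h_k\le2h_{k-1}\le2t_{k-1}$, we have $t_k^+\le7t_{k-1}$. Hence
$\delta(t_k)\le\delta(t_{k-1})\le7\delta(t_k^+)$. Put
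$\Gamma_k=\|\ell(t_k^+)-3\ell(t_k)+2\ell(t_{k-1})\|$. From \eqref{INV},
\begin{equation}\label{PRED}
 \|\log\hat z-\ell(t_k^+)\|\le3E_k+2E_{k-1}+\Gamma_k
 \le\tfrac{7}{40}\,\delta(t_k^+)+\Gamma_k .
\end{equation}
If
\begin{equation}\label{SUFF}
 \Gamma_k\le\delta(t_k^+)/20,
\end{equation}
then the right side of \eqref{PRED} is below $\delta(t_k^+)/4$. The first trial is
then accepted, and $h_{k+1}=2h_k$.

Suppose that $t_k$ has a finite limit $\bar t$. Then $h_k\to0$, $\Gamma_k\to0$ by
continuity, and $\delta(t_k^+)\to\delta(\bar t)>0$. Thus \eqref{SUFF} holds for
all large $k$, which contradicts $h_k\to0$. Therefore $t_k\to\infty$.

The affine part of \eqref{ASYM} cancels in $\Gamma_k$, so
$\Gamma_k=O(\exp(-bt_{k-1}))$. On the other hand,
$\delta(t_k^+)\ge1/(6n^2(1+7t_{k-1}))$. Hence \eqref{SUFF} holds for all large
$k$. For these $k$ we have $t_{k+1}=3t_k-2t_{k-1}$, so $t_{k+1}-2t_k$ is constant.
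This means that $s_{k+1}=c\,s_k^2$. Finally, $E_k\to0$ by \eqref{INV}, and so
\begin{equation}\label{PROD}
 x_i^ky_i^k=s_k^2w_i(1+o(1)),\qquad i=1,\dots,n .
\end{equation}
It follows that $(x^{k+1})^Ty^{k+1}/((x^k)^Ty^k)^2\to c^2/(e^Tw)$.

(ii) Since $z^k/z(t_k)\to e$, the alternative follows from Property
\ref{PROPATH}. Assume that $\{z^k\}$ converges. By Lemma \ref{LEMCORR}(ii),
\[
 r^k:=y^k-Mx^k-q=s_kr^0+\lambda(t_k)x^k=O(s_k).
\]
By \eqref{PROD}, $m^k=\min(x^k,y^k)=O(s_k)$. The pair $(x^k-m^k,\,y^k-m^k)$ solves
LCP$(M,\,q+r^k+(M-I)m^k)$, and (F4) gives the distance estimate.

(iii) Eventually $h_k$ doubles at each iteration, so $t_k/2^k$ has a positive
finite limit. This gives the number of trials. For large $k$, \eqref{ASYM},
\eqref{PRED} and \eqref{SUFF} give $\|\log\hat z\|=O(t_{k+1})$. Hence
$\log(1+\|N\|)=O(t_{k+1})$, and by Lemma \ref{LEMCORR}(i), iteration $k$ uses
$O(2^k)$ corrector steps. Summing over $k\le\log_2\log(1/\epsilon)+O(1)$ proves the
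claim.

(iv) By the definition of $\mathcal E$, there is a $K$ with $1+\|T_*(t)\|\le K$
for large $t$. Consider the trial of a late iteration $k$, with $t=t_{k+1}$. By
\eqref{PRED} and \eqref{SUFF}, the vector $\zeta^*=(u^*,v^*)=z(t)/\hat z-e$ tends
to zero as $k\to\infty$. So we may assume $4K\|\zeta^*\|\le1$. Given $h$, put
\[
 (u,v)=\bigl(Th,\ (I-T)h\bigr)/(e+\zeta^*).
\]
Then $Y(t)v=M(t)X(t)u$ and $u+v=h-u^*\circ u-v^*\circ v$. The first relation says
that $u=T_*(t)(u+v)$. Hence
\[
 \|(u,v)\|\le K\bigl(\|h\|+2\|\zeta^*\|\,\|(u,v)\|\bigr).
\]
It follows that $\|(u,v)\|\le2K\|h\|$, and so $\|T\|\le3K$. Since
$\delta(t_{k+1})\to0$, parts (i) and (ii) of Lemma \ref{LEMCORR} show that the
corrector eventually stops at $\zeta^1=p$. The last assertion is Lemma
\ref{LEMGEN}.
\end{proof}

\begin{theorem}\label{THMMAIN}
Assume one of the following:
\begin{itemize}
\item[(a)] $M\in P_0\cap Q_0$ and \eqref{LCP} is feasible;
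\item[(b)] $M$ is column sufficient and \eqref{LCP} is solvable;
\item[(c)] $M\in P_0$ and the solution set of \eqref{LCP} is nonempty and bounded.
\end{itemize}
Then, for every $z^0>0$, the whole sequence generated by Algorithm \ref{ALG}
converges to a solution of \eqref{LCP}. The gap converges to zero
Q-quadratically. The residual and the distance to the solution set converge to
zero R-quadratically. The work is bounded as in Theorem \ref{THMRATE}(iii)--(iv).
\end{theorem}

\begin{proof}
In all three cases $M\in P_0$. The alternative $\|x(t)\|\to\infty$ is excluded by
Lemma \ref{LEMBND} in case (a), and by Lemma \ref{LEMRAY} in cases (b) and (c).
Theorem \ref{THMRATE} now gives all the assertions.
\end{proof}

\begin{remark}
For $M\in P_0\cap Q_0$, we conclude that $\|x^k\|\to\infty$ if and only if
\eqref{LCP} is infeasible. For column sufficient $M$, the same happens if and only
if \eqref{LCP} has no solution. For the positive semi-definite matrices of
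\cite{LZX}, feasibility alone gives convergence of the whole sequence and the
quadratic rates from every positive start, with eventually one Newton system per
iteration.
\end{remark}

\section{Examples and sharpness}

We first record the elementary reason why the class in Theorem \ref{THMMAIN}(a)
is maximal, even if strict feasibility is assumed.

\begin{proposition}
Suppose that $\left[\begin{smallmatrix}-M&I\\ Y&X\end{smallmatrix}\right]$ is
nonsingular for all $(x,y)>0$, and that \eqref{LCP} has a solution whenever it is
strictly feasible. Then $M\in P_0\cap Q_0$.
\end{proposition}

\begin{proof}
The first hypothesis says that $\det(M+D)\ne0$ for all positive diagonal $D$.
These matrices $D$ form a connected set, and the determinant is positive for large
multiples of $I$. Hence it is always positive. Let $D_{ii}\to0$ on an index set
$\alpha$ and $D_{ii}\to\infty$ on $\bar\alpha$. Dividing by
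$\prod_{i\in\bar\alpha}D_{ii}$, we get $\det M_{\alpha\alpha}\ge0$; see also
\cite{KMNY}. Next, every $q$ for which \eqref{LCP} is feasible is a limit of
vectors for which it is strictly feasible. The vectors for which it is solvable
form a finite union of closed cones. Thus $M\in Q_0$.
\end{proof}

The first example shows that the neighborhood \eqref{NBHD} had to be abandoned,
and that the exponent $2$ in \eqref{PATH} cannot be lowered.

\begin{example}
Let
\[
 M=\begin{bmatrix}0&-1\\0&1\end{bmatrix},\qquad
 q=\begin{bmatrix}\beta\\0\end{bmatrix},\qquad\beta\ge0 .
\]
The matrix is column sufficient, since $v\circ Mv=(-v_1v_2,\,v_2^2)$. It belongs
to $Q_0$, since $x=(0,\max\{0,-q_2'\})$ solves every feasible LCP$(M,q')$. For
$(x,y)>0$, the residual is $r=(y_1+x_2-\beta,\ y_2-x_2)$. Hence
\begin{equation}\label{EXA}
 x_2y_2\le(\beta+\|r\|_2)(\beta+2\|r\|_2).
\end{equation}

For $\beta=0$, this reads $0<x_2y_2\le2\|r\|_2^2$. So no sequence of positive
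points can have $r\to0$ while keeping $x_2y_2\ge\gamma\|r\|_2^{\sigma}$ with
$\gamma>0$ and $\sigma<2$. In particular, if $s^2$ in \eqref{PATH} is replaced by
$s^\sigma$ with $0<\sigma<2$, the path is unbounded, because a bounded path would
have $r=O(s)$.

For $0<\beta<\gamma/24$, the problem is strictly feasible, as $x=(1,\beta/2)$
shows. At a point with $\|r\|_2=\beta$, \eqref{EXA} gives
$x_2y_2\le6\beta^2<\gamma\beta/4$, which violates \eqref{NBHD}. Therefore a run
that starts with $\|r^0\|_2>\beta$ and satisfies \eqref{NBHD} along every step has
$\|r^k\|_2>\beta$ for all $k$. None of its limit points is a solution. Algorithm
\ref{ALG} converges to a solution for every $\beta\ge0$.
\end{example}

\begin{example}
Let $M=\left[\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right]$ and $q=(1,0)$.
Here LCP$(M,q')$ is feasible only for $q'\ge0$, and then $x=0$ solves it. Thus
$M\in P_0\cap Q_0$, and Theorem \ref{THMMAIN}(a) applies. The vector $v=(1,1)$
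shows that $M$ is neither column nor row sufficient. There is no strictly feasible
point, since $y_2=0$. The solution set contains the ray $x=(\tau,1)$, $\tau\ge0$.
So this problem satisfies none of the hypotheses of sufficiency, strict
feasibility or bounded solution set recalled in Section 1.
\end{example}

\begin{example}
Solvability alone is not enough for a general $P_0$-matrix. Let
$M=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $q=(-1,0)$. Then
$x=(0,1)$ is a solution, and every solution has $x_2\ge1$. On the path,
$y_2(t)\ge sy_2^0$, so $x_2(t)\le sx_2^0\to0$. By Property \ref{PROPATH},
$\|x(t)\|\to\infty$. This agrees with the fact that deciding solvability for
$P_0$-matrices is NP-complete \cite{KMNY}.
\end{example}

\section{Conclusions}

With a modified path and corrector, the convergence theorem of \cite{LZX} extends
from strictly feasible monotone problems to all feasible problems in the maximal
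class $P_0\cap Q_0$, and to the two further classes of Theorem \ref{THMMAIN}. The
hypothesis on the iterates is removed, the whole sequence converges, and the gap
and the residual converge quadratically.

The analysis is in exact arithmetic, and we report no numerical experiments. The
constants in the trust region were chosen to simplify the proofs. We do not bound
the number of iterations before the quadratic phase. A bound polynomial in the
input length would cover all $P$-matrix problems, for which no polynomial-time
algorithm is known \cite{MVV}. For starting points in the null set $\mathcal E$,
our bound on the number of corrector steps per iteration grows like
$\log(1/s_k)$, and we do not know whether it can be replaced by a constant.

\end{document}
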